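\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\Audit}{\mathsf{Audit}}
\newcommand{\Compare}{\mathsf{Compare}}
\newcommand{\Search}{\mathsf{Search}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Dyadic Anchoring for Stochastic Switching:\\ Near-Optimal Sample Complexity under\\ Infinitely Many Nonconvex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
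Fairness and safety requirements often form an infinite family of expectation constraints, and they need not be convex. The switching method suits such problems because it keeps no multipliers and asks only for one violated constraint per step. With sampled constraint values, however, the best known switching methods need $\Ot(\epsilon^{-3})$ samples even for one convex constraint. We determine the cost of this noise up to logarithmic factors. In place of convexity we assume only the separation inequality used in the noiseless analysis of switching. We give a single-loop, primal-only method that pulls each iterate slightly toward an earlier one, chosen by the binary expansion of the step counter, and estimates the constraints relative to that anchor. For bounded Lipschitz samples and a constraint family of pseudo-dimension $p$, it returns one $\epsilon$-feasible, $\epsilon$-optimal model from $\Ot(p/\epsilon^{2})$ samples. This is the cost of auditing a single fixed model. The bound is dimension-free and needs no Slater condition. We also prove a matching lower bound for all algorithms that use fresh samples. As same-sample regularity weakens, the optimal complexity moves continuously from $\epsilon^{-2}$ to $\epsilon^{-4}$, where re-estimating the constraints at every step is optimal. We apply the method to subgroup Neyman--Pearson classification, federated learning with a fixed per-round budget, and constrained Markov decision processes.
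\end{abstract}

\section{Introduction}

A model trained on a population of clients may have to meet a requirement on every subgroup of a rich class \citep{kearns}, at every risk level \citep{dentcheva}, or for every safety cost of a policy \citep{crpo}. These requirements lead to problems of the form
\begin{equation}\label{eq:problem}
\min_{w\in\X}\ F(w):=\E\,g_0(w,\xi)
\qquad\text{s.t.}\qquad
G_y(w):=\E\,g_y(w,\xi)\le 0\quad\text{for all }y\in\Y .
\end{equation}
Here $\X\subseteq\mathbb R^d$ is closed and convex, $\Y$ is an arbitrary index set, and $\xi$ is a random client together with one of its data points. To \emph{audit} a model $w$ is to estimate all the values $G_y(w)$ to within $\epsilon$. We ask how many more samples it takes to find a good model than to audit a given one.

\medskip\noindent\textbf{Why the standard approaches fall short.}
Minimizing a sample average can require a sample size linear in $d$, even without constraints \citep{feldman}. Primal-dual and level-set methods reach the rate $\epsilon^{-2}$ for finitely many convex constraints \citep{njls,lin,boob}. They keep one multiplier per constraint, and their dual player needs small regret, which a finite VC dimension does not guarantee \citep{bendavid}. For nonconvex constraints, they return a mixture of models that is feasible only on average \citep{cotter}.

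The switching method of \citet{polyak} has none of these drawbacks. It corrects a violated constraint if it finds one, and otherwise it improves the objective. But each of its $\epsilon^{-2}$ steps requires an audit, for a total of $\Ot(\epsilon^{-4})$ samples \citep{lanzhou}. For one convex constraint, \citet{upadhyay} and \citet{luo} reduce this to $\Ot(\epsilon^{-3})$ by tracking the constraint with the STORM estimator \citep{storm}. Their work leaves open how cheaply the switching decisions can be made, and whether the same-sample regularity that STORM uses is needed.

\medskip\noindent\textbf{Anchored tracking for stochastic switching.}
We change the trajectory as well as the estimator. The \emph{anchor} of step $k$ is the step $\pi(k)$ obtained by erasing the last $1$ in the binary expansion of $k$. We estimate the constraints at $w_k$ by measuring how they differ from those at $w_{\pi(k)}$. Only logarithmically many errors then accumulate, and the total cost is proportional to $\sum_k\|w_k-w_{\pi(k)}\|^2$. For ordinary switching this sum can be of order $1/\epsilon$. We show that a weak pull of each iterate toward its anchor makes the sum logarithmic, at the price of a constant factor in the number of steps.

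\medskip\noindent\textbf{Contributions.}
The results are organized around three questions.
\begin{enumerate}[leftmargin=*,label=\textbf{Q\arabic*.}]
\item \textbf{Does enforcing a family of constraints take more data than checking it once?}
For Lipschitz samples, only by logarithmic factors. A family of pseudo-dimension $p$ needs $\Ot(p/\epsilon^2)$ samples in any dimension (Corollary~\ref{cor:pdim}). The algorithm never enumerates the family. It only searches an empirical estimate for a violated constraint.

\item \textbf{Is convexity needed?}
No. It suffices that the direction used to correct a violation separates the iterate from the solution (Theorem~\ref{thm:upper}). The output is a single iterate. The domain may be unbounded, the geometry may be non-Euclidean, and no constraint qualification is used.

\item \textbf{Can any algorithm do better?}
Not by more than logarithmic factors, once the audit complexity is at least logarithmic. Theorem~\ref{thm:lower} matches the upper bound in every parameter. Without same-sample regularity, all $\epsilon^{-2}$ audits are necessary.
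\end{enumerate}

\section{Problem Setup and Preliminaries}

\noindent\textbf{Notation.}
Let $\Y_0=\Y\cup\{0\}$, $G_0=F$ and $\bG(w)=(G_y(w))_{y\in\Y_0}$. For $Z:\Y_0\to\mathbb R$, write $\|Z\|_\infty=\sup_y|Z(y)|$. Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and a distance-generating function $\psi$ in the sense of \citet{njls} that is $1$-strongly convex on $\X$. Its Bregman divergence satisfies $B(u,w)\ge\frac12\|u-w\|^2$. In the Euclidean case, $B(u,w)=\frac12\|u-w\|_2^2$. Given a feasible reference point $w^\star$, usually a minimizer, we call $w$ an \emph{$\epsilon$-solution} if
\[
F(w)\le F(w^\star)+\epsilon\qquad\text{and}\qquad \sup_{y\in\Y}G_y(w)\le\epsilon .
\]
The notation $\Ot$ hides factors polylogarithmic in the problem parameters, $1/\epsilon$ and $1/\delta$. It hides no dependence on $d$.

\medskip\noindent\textbf{Sampling model.}
Each query uses one fresh, independent sample. In an \emph{evaluation query} the server names two models $w,w'$ and receives the functions $y\mapsto g_y(w,\xi)$ and $y\mapsto g_y(w',\xi)$. In a \emph{direction query} it names $w$ and $y\in\Y_0$ and receives a vector $h_y(w,\zeta)$ with mean $\bar h_y(w)$. For convex problems this vector is a stochastic subgradient of $G_y$.

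\medskip\noindent\textbf{Constraint estimators.}
We use two procedures, each with an accuracy $\alpha$ and a confidence parameter $t$. For any fixed inputs, each of the following holds with probability at least $1-e^{-t}$:
\begin{equation}\label{eq:procedures}
\|\Audit(w;\alpha,t)-\bG(w)\|_\infty\le\alpha,\qquad
\|\Compare(w,w';\alpha,t)-[\bG(w)-\bG(w')]\|_\infty\le\alpha .
\end{equation}
By default, $\Audit$ averages $g_y(w,\xi)$ and $\Compare$ averages $g_y(w,\xi)-g_y(w',\xi)$. The upper bound allows any procedures that use fresh samples and satisfy~\eqref{eq:procedures}.

For $k\ge1$, let $\pi(k)=k-2^j$, where $2^j$ is the largest power of two dividing $k$. Our \emph{dyadic} estimator is
\begin{equation}\label{eq:dyadic}
Z_0=\Audit\bigl(w_0;\tfrac{\epsilon}{16},t\bigr),\qquad
Z_k=Z_{\pi(k)}+\Compare\bigl(w_k,w_{\pi(k)};\tfrac{\epsilon}{16J},t\bigr),
\end{equation}
where $J$ is the number of binary digits of the step limit $K$. The \emph{direct} estimator is $Z_k=\Audit(w_k;\epsilon/16,t)$ for all $k$.

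A routine $\Search(Z)$ makes the switching decision. It returns either some $y\in\Y$ with $Z(y)\ge5\epsilon/8$, or the index $0$. It may return $0$ only if $\sup_{y\in\Y}Z(y)\le7\epsilon/8$. Approximate maximization of $Z$ therefore suffices, and no new samples are used.

\medskip\noindent\textbf{Anchored update.}
Given a direction $h_k$, the next model is
\begin{equation}\label{eq:update}
w_{k+1}=\argmin_{w\in\X}\Bigl\{\eta\langle h_k,w\rangle+(1-\beta)B(w,w_k)+\beta B(w,w_{\pi(k+1)})\Bigr\}.
\end{equation}
In the Euclidean case, this is the projection of $(1-\beta)w_k+\beta w_{\pi(k+1)}-\eta h_k$ onto $\X$.

\medskip\noindent\textbf{Communication protocol.}
The samples of one call can be collected over several rounds while the model is held fixed. Thus every sample bound below is also a bound on rounds when each round contacts one client for one data point. The server needs only the models and estimates with indices $k,\pi(k),\pi(\pi(k)),\ldots,0$. There are at most $J+1$ of them, and $\pi(k+1)$ is on this list.

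\begin{algorithm}[t]
\caption{Stochastic Switching with Dyadic Anchors}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $w_0$, the parameters in~\eqref{eq:params}, and $\mathtt{mode}\in\{\text{dyadic},\text{direct}\}$.
\State \textbf{Initialize:} compute $Z_0$ and set $\mathcal A=\varnothing$.
\For{$k=0,\ldots,K-1$}
  \State $y_k\gets\Search(Z_k)$. If $y_k=0$, add $k$ to $\mathcal A$. \Comment{Switch}
  \State Draw a fresh $h_k=h_{y_k}(w_k,\zeta_k)$ and compute $w_{k+1}$ by~\eqref{eq:update}. \Comment{Update}
  \State $r_{k+1}\gets\dd(w_{k+1},w_{\pi(k+1)})$. If $\sum_{j=1}^{k+1}r_j^2>8JD^2$, leave the loop.
  \State Compute $Z_{k+1}$ with the estimator given by $\mathtt{mode}$. \Comment{Track}
\EndFor
\State \textbf{Output:} $w_k$ for the $k\in\mathcal A$ with the smallest $Z_k(0)$, or $w_0$ if $\mathcal A=\varnothing$.
\end{algorithmic}
\end{algorithm}

\medskip
The analysis rests on four assumptions, whose constants are known to the algorithm.

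\begin{assumption}[Initial Distance]\label{as:dist}
$B(w^\star,w_0)\le D^2/2$.
\end{assumption}

\begin{assumption}[Separating Directions]\label{as:sep}
For all $w\in\X$,
\begin{enumerate}[label=(\roman*),nosep]
\item \textbf{Size:} $\E\exp(\|h_y(w,\zeta)\|_*^2/L^2)\le2$ for all $y\in\Y_0$.
\item \textbf{Constraints:} if $y\in\Y$ and $G_y(w)>0$, then $\langle\bar h_y(w),w-w^\star\rangle\ge G_y(w)$.
\item \textbf{Objective:} if $F(w)>F(w^\star)$, then $\langle\bar h_0(w),w-w^\star\rangle\ge F(w)-F(w^\star)$.
\end{enumerate}
\end{assumption}

Parts (ii) and (iii) hold for subgradients of convex functions and for gradients of functions that are star-convex about $w^\star$. Part (ii) also holds for a nonconvex $G_y$ if $\bar h_y$ is a subgradient of a convex upper bound on $G_y$ that is nonpositive at $w^\star$. This is the proxy-constraint setting of \citet{cotter}. Section~\ref{sec:apps} adds policy optimization to these examples.

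\begin{assumption}[Audit Complexity]\label{as:audit}
There are $\sigma>0$ and $v\ge1$ such that, for $\alpha\in(0,\epsilon]$ and $t>0$, $\Audit$ uses at most $\lceil\sigma^2(v+t)/\alpha^2\rceil$ samples.
\end{assumption}

Here $\sigma$ is the noise level, and $v$ plays the role of $\log|\Y|$ or of a VC dimension. One audit costs about $v\sigma^2/\epsilon^2$ samples.

\begin{assumption}[Same-Sample Regularity]\label{as:reg}
There are $\Lambda>0$ and a known function $\dd$ with $0\le\dd(w,w')\le\|w-w'\|$ such that, for $\alpha\in(0,\epsilon]$ and $t>0$, $\Compare$ uses at most
\[
\bigl\lceil\Lambda^2\bigl(\dd(w,w')^2+\epsilon^2/L^2\bigr)(v+t)/\alpha^2\bigr\rceil\quad\text{samples.}
\]
\end{assumption}

We take $\dd(w,w')=\|w-w'\|$ everywhere except in Corollary~\ref{cor:cmdp}. Assumption~\ref{as:reg} extends Assumption~5 of \citet{upadhyay} to families of constraints, and it asks for no gain at distances below $\epsilon/L$. Assumptions~\ref{as:audit} and~\ref{as:reg} concern fixed models only. Neither requires uniform convergence over $\X$.

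\section{Anchored Stochastic Switching: Main Results}

\subsection{Upper Bound}

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions~\ref{as:dist}--\ref{as:audit} hold, with $0<\epsilon\le LD$ and $0<\delta\le1/2$. Algorithm~\ref{alg} takes $\mathcal O(L^2D^2\log(1/\delta)/\epsilon^2)$ steps and returns an $\epsilon$-solution with probability at least $1-\delta$. Its total number of samples is bounded as follows.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Dyadic}, under Assumption~\ref{as:reg}:\quad $\displaystyle\Ot\Bigl(\frac{L^2D^2}{\epsilon^2}+\frac{v\,(\sigma^2+\Lambda^2D^2)}{\epsilon^2}\Bigr)$.
\item \textbf{Direct}:\quad $\displaystyle\Ot\Bigl(\frac{L^2D^2}{\epsilon^2}+\frac{v\,\sigma^2L^2D^2}{\epsilon^4}\Bigr)$.
\end{enumerate}
\end{theorem}

Explicit constants appear in Theorem~\ref{thm:explicit}. For Lipschitz samples, the estimation assumptions follow from the complexity of the family at one model at a time.

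\begin{corollary}[Learning at the cost of auditing]\label{cor:pdim}
Let Assumptions~\ref{as:dist} and~\ref{as:sep} hold, with $\epsilon,\delta$ as above. Suppose each $g_y(\cdot,\xi)$ is $L$-Lipschitz and bounded in absolute value by $R$. Suppose that for each fixed $w$ the class $\{g_y(w,\cdot):y\in\Y_0\}$ has pseudo-dimension at most $p$, where $p\ge1$. Then Algorithm~\ref{alg} returns an $\epsilon$-solution with probability at least $1-\delta$ from
\[
\Ot\bigl(p\,(R^2+L^2D^2)/\epsilon^2\bigr)\quad\text{samples.}
\]
\end{corollary}

In the usual scaling $R\asymp LD$, this is the cost of one audit up to logarithms. The corollary does not require any finite subfamily to approximate $\Y$ at all models simultaneously.

\subsection{Lower Bound}

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $L,D,\sigma,\Lambda>0$, let $0<\epsilon\le\min\{\sigma,LD\}/36$, and let $v\ge C\log((\sigma+LD)/\epsilon)$. There is a finite collection of Euclidean problems that satisfy Assumptions~\ref{as:dist}--\ref{as:reg} with these parameters and the default procedures. Any randomized algorithm that returns an $\epsilon$-solution with probability at least $1/2$ on each of them makes, in the worst case, at least
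\[
c\,\frac{v\sigma^2}{\epsilon^2}\,\min\Bigl\{1+\frac{\Lambda^2D^2}{\sigma^2},\ \frac{L^2D^2}{\epsilon^2}\Bigr\}
\]
evaluation queries. This holds even if direction queries are free. The problems have $F\equiv0$ and finitely many $L$-Lipschitz constraints, which are affine when $\Lambda D\le4\sigma$.
\end{theorem}

\noindent\textbf{The optimal oracle complexity.}
In high dimension, any randomized algorithm needs $\Omega(L^2D^2/\epsilon^2)$ exact value-and-subgradient queries to minimize an $L$-Lipschitz convex function to accuracy $\epsilon$ over a ball of radius $D$ \citep{woodworth}. Together with Theorems~\ref{thm:upper} and~\ref{thm:lower}, this shows that in the range of Theorem~\ref{thm:lower} the minimax sample complexity is
\begin{equation}\label{eq:minimax}
\widetilde\Theta\Biggl(\ \underbrace{\frac{L^2D^2}{\epsilon^2}}_{\text{noiseless cost}}
+\underbrace{\frac{v\sigma^2}{\epsilon^2}}_{\text{one audit}}\cdot
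\underbrace{\min\Bigl\{1+\frac{\Lambda^2D^2}{\sigma^2},\ \frac{L^2D^2}{\epsilon^2}\Bigr\}}_{\text{number of audits}}\Biggr).
\end{equation}
When $\Lambda\lesssim\sigma/D$, the whole run costs about one audit. When $\Lambda\gtrsim\sigma L/\epsilon$, no algorithm improves on a fresh audit at every step by more than logarithms.

Every exponent in between occurs. Let $L=D=1$ and $\nu\in[0,1)$. Consider families of at most $e^v$ constraints whose values have variance at most $1$ and whose same-sample differences have standard deviation at most $\|w-w'\|^\nu$. For small $\epsilon$ and $v$ as in Theorem~\ref{thm:lower}, their complexity is
\begin{equation}\label{eq:holder}
\widetilde\Theta\bigl(v\,\epsilon^{-4+2\nu}\bigr),
\end{equation}
as we show in Appendix~\ref{app:cor}.

\section{Applications}\label{sec:apps}

We consider three settings related to those studied by \citet{upadhyay}. The results are theoretical, and their proofs are in Appendix~\ref{app:cor}.

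\paragraph{Subgroup NP Classification.}
Let $\xi=(x,z)$ with a label $z\in\{0,1\}$, and let $\phi(w,\xi)$ be a bounded loss that is convex and Lipschitz in $w$. For a class $\mathcal S$ of subgroups and a tolerance $\tau$, set
\[
g_0=\mathbf 1\{z=0\}\,\phi(w,\xi),\qquad g_S=\mathbf 1\{z=1,\ x\in S\}\,(\phi(w,\xi)-\tau)\quad(S\in\mathcal S).
\]
These constraints impose the Neyman--Pearson (NP) requirement on every subgroup, with violations weighted by subgroup mass. At a fixed $w$, the pseudo-dimension is at most $\mathrm{VC}(\mathcal S)+1$. If the problem is feasible, Corollary~\ref{cor:pdim} therefore gives $\Ot((\mathrm{VC}(\mathcal S)+1)/\epsilon^2)$ samples in any dimension. Each estimate has the form $Z_k(S)=\sum_ia_i\mathbf 1\{x_i\in S\}$, so $\Search$ is one weighted classification problem over $\mathcal S$. An evaluating client uploads its subgroup attributes and two scalars.

\paragraph{Fixed-Budget Federated Learning.}
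For one convex constraint, the method improves the STORM rate $\Ot(T^{-1/3})$ of \citet{upadhyay} to $\Ot(T^{-1/2})$ after $T$ rounds. Their same-sample assumption is not needed.

\begin{corollary}\label{cor:fed}
Let Assumptions 1--4 of \citet{upadhyay} hold with convex objectives and no compression. Write $L_0$ for their Lipschitz constant, $\sigma_{\mathrm g}$ for their gradient noise, and $V_{\mathrm{val}}$ for the noise level of a cohort's constraint estimate. Set $L=2L_0+\sigma_{\mathrm g}$ and let $\epsilon,\delta$ be as in Theorem~\ref{thm:upper}. With fixed cohort and batch sizes, Algorithm~\ref{alg} finds an $\epsilon$-solution with probability at least $1-\delta$ in $\Ot((V_{\mathrm{val}}+L^2D^2)/\epsilon^2)$ rounds.
\end{corollary}

Dual methods already attain this exponent, so the point of Corollary~\ref{cor:fed} is that switching attains it too.

\paragraph{Constrained MDP.}
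\citet{upadhyay} could not use STORM for policies, because it required unstable importance weights. Consider a finite Markov decision process (MDP) with action set $\mathcal U$, where $|\mathcal U|\ge2$. Let $\gamma$ be the discount factor, $H=1/(1-\gamma)$, and $\mu>0$ a known initial distribution. For a stationary policy $w$, let $d^w$ be its discounted state distribution. For costs $c_0,\ldots,c_m$ with values in $[0,1]$, let $V_y(w)$ and $Q_y^w$ be the value and action-value functions, normalized to $[0,1]$. We minimize $V_0$ subject to $V_y\le b_y$ for $1\le y\le m$. This problem is nonconvex in $w$.

\begin{corollary}\label{cor:cmdp}
Suppose the problem is feasible and $d^w\le C_\mu\mu$ for all $w$. Suppose a critic returns unbiased estimates $\widehat Q$ of $Q_y^w$ with $\|\widehat Q\|_\infty\le q$, where $q\ge1$. Let $\epsilon\le1$ and $\delta\le1/2$. With probability at least $1-\delta$, Algorithm~\ref{alg} returns one stationary policy that is an $\epsilon$-solution. It uses
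\[
\Ot\bigl((H^2q^2+C_\mu H^3)\log|\mathcal U|\,\log(m+2)\,/\,\epsilon^2\bigr)
\]
critic calls and rollouts, each rollout of expected length $\mathcal O(H)$. No likelihood ratios are used.
\end{corollary}

\section{Conclusion}

Equation~\eqref{eq:minimax} gives, up to logarithms, the sample complexity of expectation-constrained problems with separating directions. A switching method attains it, and for Lipschitz samples the cost is that of auditing one model.

We do not treat compression or weakly convex objectives without separating directions, and $\Search$ can be computationally hard for rich families. The lower bound assumes fresh samples and, beyond the cost of one audit, uses nonconvex constraints. It remains open whether infinite convex families need same-sample regularity, and which logarithmic factors are necessary.

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI system. It has not been independently refereed.

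\appendix

\section{Proofs}

\subsection{Proof Preliminaries}

Throughout, $0<\epsilon\le LD$ and $0<\delta\le1/2$. The parameters of Algorithm~\ref{alg} are
\begin{equation}\label{eq:params}
\begin{gathered}
\iota=\log\frac2\delta,\qquad
\eta=\frac{\epsilon}{68\,\iota L^2},\qquad
K=\Bigl\lfloor\frac{8D^2}{\eta\epsilon}\Bigr\rfloor+1,\\
J=\lfloor\log_2K\rfloor+1,\qquad
\beta=\frac1{2J},\qquad
t=\log\frac{2(K+1)}{\delta}.
\end{gathered}
\end{equation}
Note that $\iota\ge1$ and $K\le545\,\iota L^2D^2/\epsilon^2$. We assume that the oracles, $\Search$ and all suprema over $\Y_0$ are measurable. Step $k$ is \emph{executed} if $w_{k+1}$ is computed. Let $\mathcal F_k$ contain all randomness revealed before $\zeta_k$ is drawn, so that $w_k$ and $y_k$ are $\mathcal F_k$-measurable. Write
\[
B_k=B(w^\star,w_k),\qquad X_k=-\eta\langle h_k,w_k-w^\star\rangle+\eta^2\|h_k\|_*^2 .
\]

\subsection{Tracking and concentration estimates}

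\begin{lemma}[Uniform tracking]\label{lem:track}
In either mode, with probability at least $1-\delta/2$, every computed estimate satisfies $\|Z_k-\bG(w_k)\|_\infty\le\epsilon/8$.
\end{lemma}

\begin{proof}
There are at most $K+1$ calls to $\Audit$ and $\Compare$. The inputs of each call are fixed before its samples are drawn. Conditionally on the past, each call therefore violates~\eqref{eq:procedures} with probability at most $e^{-t}$. With probability at least $1-\delta/2$, no call does. This settles the direct mode.

In the dyadic mode, each application of $\pi$ erases one binary digit $1$. Hence the sequence $k,\pi(k),\ldots$ reaches $0$ in at most $J$ moves. The true differences in~\eqref{eq:dyadic} telescope along it, so the error is at most $\epsilon/16+J\cdot\epsilon/(16J)=\epsilon/8$.
\end{proof}

\begin{lemma}[Direction noise]\label{lem:noise}
Let $\omega_1,\ldots,\omega_K\in(0,1]$ be deterministic. Let $\chi_k$ be the indicator that step $k$ is executed, that $\|w_k-w^\star\|\le2D$, and that $\langle\bar h_{y_k}(w_k),w_k-w^\star\rangle\ge\epsilon/2$. With probability at least $1-\delta/2$,
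\begin{equation}\label{eq:noise}
\sum_{k<n}\chi_k\,\omega_{k+1}\Bigl(X_k+\frac{\eta\epsilon}{4}\Bigr)\le\frac{D^2}{2}\qquad\text{for all }n\le K .
\end{equation}
\end{lemma}

\begin{proof}
The indicator $\chi_k$ is $\mathcal F_k$-measurable. Condition on $\mathcal F_k$ and suppose $\chi_k=1$. Put
\[
\lambda=\frac{2\iota}{D^2},\qquad \kappa=\lambda\omega_{k+1}\eta,\qquad
U=-\kappa\langle h_k,w_k-w^\star\rangle,\qquad W=\kappa\eta\|h_k\|_*^2 .
\]
Then $\lambda\omega_{k+1}X_k=U+W$, $\E U\le-\kappa\epsilon/2$ and $4U^2\le16\kappa^2D^2\|h_k\|_*^2$.

By Jensen's inequality and Assumption~\ref{as:sep}(i), $\E\exp(a\|h_k\|_*^2/L^2)\le2^a\le1+a$ for $a\in[0,1]$. Since $\kappa\le\epsilon/(34L^2D^2)$ and $\epsilon\le LD$, both $16\kappa^2D^2L^2$ and $2\kappa\eta L^2$ are at most $1$. Using $e^x\le x+e^{x^2}$, we get
\[
\E e^{U+W}\le\tfrac12\E e^{2U}+\tfrac12\E e^{2W}
\le1-\frac{\kappa\epsilon}{2}+\kappa\bigl(8\kappa D^2L^2+\eta L^2\bigr).
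\]
The last bracket is at most $(16\iota+1)\eta L^2\le\epsilon/4$. Hence $\E e^{U+W}\le e^{-\kappa\epsilon/4}$.

Let $S_n$ be the left side of~\eqref{eq:noise}. We have shown that $e^{\lambda S_n}$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it stays below $2/\delta$ with probability at least $1-\delta/2$. On that event $S_n\le\iota/\lambda=D^2/2$.
\end{proof}

\subsection{Geometry of the anchored recursion}

\begin{lemma}[One step]\label{lem:step}
For every executed step $k$,
\[
B_{k+1}-(1-\beta)B_k-\beta B_{\pi(k+1)}\le X_k-\frac\beta2\,r_{k+1}^2 .
\]
\end{lemma}

\begin{proof}
The function $\varphi$ minimized in~\eqref{eq:update} is $\psi$ plus an affine function. First-order optimality thus gives $\varphi(w^\star)\ge\varphi(w_{k+1})+B_{k+1}$. Expanding $\varphi$ and using strong convexity, we bound the left side of the claim by
\[
-\eta\langle h_k,w_k-w^\star\rangle+\eta\langle h_k,w_k-w_{k+1}\rangle-\frac{1-\beta}{2}\|w_{k+1}-w_k\|^2-\frac\beta2\|w_{k+1}-w_{\pi(k+1)}\|^2 .
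\]
The two middle terms sum to at most $\eta^2\|h_k\|_*^2/(2(1-\beta))\le\eta^2\|h_k\|_*^2$. Finally, $r_{k+1}\le\|w_{k+1}-w_{\pi(k+1)}\|$.
\end{proof}

The next lemma is the main step. It shows that all the pulls together undo at most half of the progress of any one step.

\begin{lemma}[Dyadic potential]\label{lem:potential}
There are deterministic weights $\omega_0,\ldots,\omega_K\in[\frac12,1]$ with the following property. For any $n\le K$ and any nonnegative numbers $b_0,\ldots,b_n$,
\begin{equation}\label{eq:potential}
b_0+\sum_{k=1}^{n}\omega_k\bigl(b_k-(1-\beta)b_{k-1}-\beta b_{\pi(k)}\bigr)\ \ge\ \frac{b_n}{2}.
\end{equation}
\end{lemma}

\begin{proof}
Consider an auxiliary Markov chain that starts at $K$ and stops at $0$. From $i\ge1$ it moves to $i-1$ with probability $1-\beta$ and to $\pi(i)$ with probability $\beta$. Let $\omega_k$ be the probability that it visits $k$.

The chain misses $k$ only if it jumps from some $i$ with $\pi(i)<k<i$. If $i-\pi(i)=2^j$, then $i$ is a multiple of $2^j$ in the open interval $(k,k+2^j)$. So there is at most one such $i$ for each $j\in\{0,\ldots,J-1\}$. The chain visits each state at most once, so each of these jumps has probability at most $\beta$. Therefore $\omega_k\ge1-J\beta=1/2$.

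Let $T_k$ be the first state of the chain that is at most $k$. Put $\Phi_k=\sum_{i\le k}\Prob(T_k=i)\,b_i$, so that $\Phi_0=b_0$. If the chain misses $k\ge1$, then $T_k=T_{k-1}$. If it visits $k$, then $T_k=k$ and $T_{k-1}$ is the next state. Hence
\[
\Phi_k-\Phi_{k-1}=\omega_k\bigl(b_k-(1-\beta)b_{k-1}-\beta b_{\pi(k)}\bigr).
\]
The left side of~\eqref{eq:potential} thus equals $\Phi_n$, and $\Phi_n\ge\omega_nb_n\ge b_n/2$.
\end{proof}

\subsection{Detailed Statement and Proof of the Upper Bound}

\begin{theorem}[Explicit form of Theorem~\ref{thm:upper}]\label{thm:explicit}
Under Assumptions~\ref{as:dist}--\ref{as:audit} and the parameters~\eqref{eq:params}, Algorithm~\ref{alg} returns an $\epsilon$-solution with probability at least $1-\delta$. The direct mode always uses at most $2K+1+256(K+1)\sigma^2(v+t)/\epsilon^2$ samples. Under Assumption~\ref{as:reg}, the dyadic mode always uses at most
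\begin{equation}\label{eq:count}
2K+1+\frac{256\,(v+t)}{\epsilon^2}\Bigl(\sigma^2+J^2(8J+545\,\iota)\,\Lambda^2D^2\Bigr)\quad\text{samples.}
\end{equation}
\end{theorem}

\begin{proof}
Take the weights of Lemma~\ref{lem:potential}. We work on the intersection of the events of Lemmas~\ref{lem:track} and~\ref{lem:noise}, which has probability at least $1-\delta$. Call an executed step $k$ \emph{good} if $y_k=0$ and $F(w_k)<F(w^\star)+\epsilon/2$.

\medskip\noindent\textbf{Other steps separate.}
If $y_k\in\Y$, then $G_{y_k}(w_k)\ge5\epsilon/8-\epsilon/8=\epsilon/2$. If $y_k=0$ and $k$ is not good, then $F(w_k)-F(w^\star)\ge\epsilon/2$. By Assumption~\ref{as:sep}, every executed step that is not good satisfies
\begin{equation}\label{eq:sep}
\langle\bar h_{y_k}(w_k),w_k-w^\star\rangle\ge\epsilon/2 .
\end{equation}

\noindent\textbf{Master inequality.}
We claim that if steps $0,\ldots,n-1$ are executed and none is good, then
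\begin{equation}\label{eq:master}
\frac{B_n}{2}+\frac{n\eta\epsilon}{8}+\frac\beta4\sum_{k=1}^nr_k^2\le D^2 .
\end{equation}
For $n=0$ this follows from Assumption~\ref{as:dist}. Suppose it holds for all smaller values of $n$. Then $\|w_k-w^\star\|^2\le2B_k\le4D^2$ for $k<n$. With~\eqref{eq:sep}, this gives $\chi_k=1$ for all $k<n$. Applying Lemma~\ref{lem:potential} with $b_k=B_k$, then Lemma~\ref{lem:step}, and then~\eqref{eq:noise}, we obtain
\[
\frac{B_n}{2}\le B_0+\sum_{k=1}^n\omega_k\Bigl(X_{k-1}-\frac\beta2r_k^2\Bigr)
\le D^2-\sum_{k=1}^n\omega_k\Bigl(\frac{\eta\epsilon}{4}+\frac\beta2r_k^2\Bigr).
\]
The terms of the last sum are nonnegative and $\omega_k\ge1/2$, which proves~\eqref{eq:master}.

\medskip\noindent\textbf{A good step exists.}
Suppose not, and let $n$ be the number of executed steps. By~\eqref{eq:master},
\[
n\le\frac{8D^2}{\eta\epsilon}<K\qquad\text{and}\qquad\sum_{k=1}^nr_k^2\le\frac{4D^2}{\beta}=8JD^2 .
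\]
So neither stopping rule has been met, which is a contradiction.

\medskip\noindent\textbf{The output.}
Every $k\in\mathcal A$ satisfies $\sup_{y\in\Y}G_y(w_k)\le7\epsilon/8+\epsilon/8=\epsilon$. Let $k$ be the selected index and let $k'$ be a good step. Then
\[
F(w_k)\le Z_k(0)+\frac\epsilon8\le Z_{k'}(0)+\frac\epsilon8\le F(w_{k'})+\frac\epsilon4<F(w^\star)+\epsilon .
\]

\noindent\textbf{Sample count.}
There are at most $K$ direction queries, and rounding up adds at most $K+1$ samples. The direct bound now follows from Assumption~\ref{as:audit}. In the dyadic mode, the stopping rule ensures that the indices $k$ at which $\Compare$ is called satisfy $\sum r_k^2\le8JD^2$ on every run. Also $K\epsilon^2/L^2\le545\,\iota D^2$. Summing the costs in Assumptions~\ref{as:audit} and~\ref{as:reg} gives~\eqref{eq:count}.
\end{proof}

\subsection{Proof of the Lower Bound}

The hard problems hide $M$ sign vectors. Learning each one costs an audit, and the constraints that carry information about it vanish until the earlier ones have been approximately found.

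\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
M=\max\Bigl\{1,\Bigl\lfloor\min\Bigl\{\frac{\Lambda^2D^2}{16\sigma^2},\frac{L^2D^2}{(36\epsilon)^2}\Bigr\}\Bigr\rfloor\Bigr\},\qquad
\ell=\lfloor v\rfloor,\qquad
n=\Bigl\lfloor\frac{\ell\sigma^2}{2^{14}\epsilon^2}\Bigr\rfloor .
\]
We have $M\le(LD/(36\epsilon))^2$ and $2n+2\le\ell\sigma^2/\epsilon^2$. For a large enough absolute constant $C$, the hypothesis on $v$ therefore gives
\begin{equation}\label{eq:ell}
\ell\ge256,\qquad\log(2n+2)\le\ell/16,\qquad 2M\,2^\ell\le e^v .
\end{equation}

\noindent\textbf{Construction.}
Let $\X=\frac{D}{\sqrt{M\ell}}[-1,1]^{M\ell}$ and $w_0=0$. Write $\sqrt{M\ell}\,w/D=(u^1,\ldots,u^M)$ with blocks $u^b\in[-1,1]^\ell$. A problem is indexed by $s=(s^1,\ldots,s^M)$ with $s^b\in\{\pm1\}^\ell$, and its solution is $w^\star=Ds/\sqrt{M\ell}$. Define the block errors and the gates
\[
e_b(w)=\frac{\|u^b-s^b\|_1}{\ell}=1-\frac{\langle u^b,s^b\rangle}{\ell},\qquad
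A_1\equiv1,\qquad
A_b(w)=\Bigl[\,2-4\max_{b'<b}e_{b'}(w)\Bigr]_0^1\quad(b\ge2),
\]
where $[\,\cdot\,]_0^1$ denotes clipping to $[0,1]$.

A sample $\xi$ consists of independent pairs $(i_b,z_b)$, one per block. The index $i_b$ is uniform on $\{1,\ldots,\ell\}$. Given $i_b$, the variable $z_b\in\{\pm\sigma/2\}$ has mean $4\epsilon s^b_{i_b}$. Let $g_0=0$ and $h_0=0$. For each block $b$ and each $y\in\{\pm1\}^\ell$, define
\[
g_{b,y}(w,\xi)=A_b(w)\Bigl(\frac{4\epsilon}{\ell}\langle y,u^b\rangle-y_{i_b}z_b\Bigr).
\]
Let $h_{b,y}$ be the fixed vector that equals $\frac{4\epsilon\sqrt M}{D\sqrt\ell}\,y$ on block $b$ and is zero elsewhere. The directions do not depend on $s$, so direction queries reveal nothing. Taking expectations gives
\begin{equation}\label{eq:hard}
G_{b,y}(w)=A_b(w)\,\langle h_{b,y},w-w^\star\rangle,\qquad
\max_yG_{b,y}(w)=4\epsilon\,A_b(w)\,e_b(w).
\end{equation}

\noindent\textbf{The assumptions hold.}
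We have $\|w^\star\|_2=D$ and $\|h_{b,y}\|_2=4\epsilon\sqrt M/D\le L/9$. Since $A_b\in[0,1]$, equation~\eqref{eq:hard} gives separation. Thus Assumptions~\ref{as:dist} and~\ref{as:sep} hold.

Each $e_b$ is $(\sqrt M/D)$-Lipschitz, so each $A_b$ is $(4\sqrt M/D)$-Lipschitz. As $|\langle h_{b,y},w-w^\star\rangle|\le8\epsilon$, each $G_{b,y}$ has Lipschitz constant at most $36\epsilon\sqrt M/D\le L$. If $\Lambda D\le4\sigma$, then $M=1$ and the constraints are affine.

As $\xi$ varies, $g_{b,y}(w,\xi)$ ranges over an interval of length at most $\sigma$. The difference $g_{b,y}(w,\xi)-g_{b,y}(w',\xi)$ ranges over an interval of length
\begin{equation}\label{eq:range}
\sigma\,|A_b(w)-A_b(w')|\le\min\{\sigma,\ \Lambda\|w-w'\|_2\}.
\end{equation}
Indeed, the left side vanishes if $M=1$, and otherwise $4\sigma\sqrt M/D\le\Lambda$. Hoeffding's inequality, a union bound over the $M2^\ell$ constraints, and~\eqref{eq:ell} now give Assumptions~\ref{as:audit} and~\ref{as:reg} for empirical means.

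\medskip\noindent\textbf{A solution opens every block.}
Draw $s$ uniformly. Consider an algorithm that makes at most $N$ evaluation queries. Pad it to exactly $N$ queries, and then let it query its output forever. Say that a point \emph{opens} block $b$ if $e_{b'}<1/2$ at that point for all $b'\le b$. At a point that does not open $b$, the answers for all later blocks are zero. Let $\tau_0=1$, and let $\tau_b$ be the index of the first query containing a point that opens $b$, or $\infty$ if there is none. Then $\tau_0\le\tau_1\le\cdots\le\tau_M$.

Let $w$ be an $\epsilon$-solution. By~\eqref{eq:hard}, $A_b(w)=1$ implies $e_b(w)\le1/4$. By induction on $b$, we get $A_b(w)=1$ and $e_b(w)\le1/4$ for all $b$. Success therefore implies $\tau_M\le N+1$.

\medskip\noindent\textbf{Each block costs an audit.}
Let $E_b$ be the event that $\tau_{b-1}<\infty$ and $\tau_b\le\tau_{b-1}+n$. We show that $\Prob(E_b)\le1/8$.

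Condition on the algorithm's randomness, on $s^1,\ldots,s^{b-1}$, and on the first $b-1$ pairs of every sample. Before query $\tau_{b-1}$, the answers for blocks $b,\ldots,M$ are zero. So the conditioning determines $\tau_{b-1}$ and the points named up to and including that query. Assume $\tau_{b-1}<\infty$. The vector $s^b$ is still uniform, and given $s^b$ the pairs of block $b$ are still independent with their original law.

Modify the run by replacing all answers for blocks after $b$ with zero. The two runs name the same points up to and including query $\tau_b$. In the modified run, queries $\tau_{b-1},\ldots,\tau_{b-1}+n$ name at most $2n+2$ points. These points are functions of the $n$ pairs $(i_b,z_b)$ drawn in queries $\tau_{b-1},\ldots,\tau_{b-1}+n-1$. Let $E$ be the event that one of them satisfies $\langle u^b,s^b\rangle>\ell/2$. Then $E_b\subseteq E$.

Let $P$ be the joint law of $s^b$ and these $n$ pairs. Let $P_0$ be the law obtained by giving every $z_b$ mean zero. Under $P_0$ the points are independent of $s^b$. Hoeffding's inequality and~\eqref{eq:ell} give
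\[
P_0(E)\le(2n+2)\,e^{-\ell/8}\le e^{-\ell/16}.
\]
Given $s^b$, the relative entropy of one pair is at most its $\chi^2$-divergence, which is $(8\epsilon/\sigma)^2$. Hence $\mathrm{KL}(P\|P_0)\le64n\epsilon^2/\sigma^2\le\ell/256$. Data processing gives $P(E)\log(1/P_0(E))\le\mathrm{KL}(P\|P_0)+\log2$. Since $\log2\le\ell/256$, we conclude that $P(E)\le(\ell/128)/(\ell/16)=1/8$.

\medskip\noindent\textbf{Summing over blocks.}
By Markov's inequality, the probability that at least $M/2$ of the events $E_b$ occur is at most $1/4$. The algorithm succeeds with probability at least $1/2$. So with positive probability it succeeds and more than $M/2$ blocks satisfy $\tau_b-\tau_{b-1}\ge n+1$. On that event,
\[
N\ge\tau_M-\tau_0\ge\frac{M(n+1)}{2}\ge\frac{M\ell\sigma^2}{2^{15}\epsilon^2}.
\]
Finally, $\ell\ge v/2$, and $M$ is at least an absolute constant times $\min\{1+\Lambda^2D^2/\sigma^2,\,L^2D^2/\epsilon^2\}$.
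\end{proof}

\subsection{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:pdim}]
Let $C$ denote absolute constants. Let $\mathcal N(u)$ be the $L_2(Q)$ covering number of a class at radius $u$, maximized over finitely supported probability measures $Q$. We use two facts \citep[Theorems~2.6.7 and~2.14.1]{vw}.
\begin{enumerate}[label=(\alph*),nosep]
\item A class bounded by $R$ with pseudo-dimension at most $p$ has $\log\mathcal N(u)\le Cp\log(eR/u)$ for $0<u\le R$.
\item For a class bounded by $\rho$, the expected supremum deviation of an $n$-sample mean is at most $Cn^{-1/2}\int_0^\rho\sqrt{1+\log\mathcal N(u)}\,du$.
\end{enumerate}

Fix $w,w'$. The class $\{g_y(w,\cdot)-g_y(w',\cdot)\}_y$ is bounded by
\[
\rho=\min\Bigl\{2R,\ L\sqrt{\|w-w'\|^2+\epsilon^2/L^2}\Bigr\}\ge\min\{2R,\epsilon\}.
\]
Covering each of the two terms at radius $u/2$ shows that this class has $\log\mathcal N(u)\le Cp\log(2eR/u)$. By (b) and McDiarmid's inequality, with probability at least $1-e^{-t}$ its supremum deviation is at most
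\[
C\rho\sqrt{\frac{p\log(2eR/\rho)+t}{n}} .
\]
So Assumption~\ref{as:reg} holds with $\Lambda=CL$ and $v=p\log(e+R/\epsilon)$. The same argument for $\{g_y(w,\cdot)\}_y$ gives Assumption~\ref{as:audit} with $\sigma=CR$. Now apply Theorem~\ref{thm:upper}(i).
\end{proof}

For finite families, variance bounds suffice.

\begin{lemma}[Median of means]\label{lem:mom}
Let $|\Y|=m\ge1$. Suppose one sample gives an unbiased estimate of $\bG(w)$ with coordinate variances at most $\varsigma^2$. Suppose one sample gives an unbiased estimate of $\bG(w)-\bG(w')$ with coordinate variances at most $\varsigma_\Delta^2(\dd(w,w')^2+\epsilon^2/L^2)$. Then Assumptions~\ref{as:audit} and~\ref{as:reg} hold with
\[
v=\log(m+2),\qquad\sigma^2=9(4\varsigma^2+\epsilon^2),\qquad\Lambda^2=9(4\varsigma_\Delta^2+L^2).
\]
\end{lemma}

\begin{proof}
Let $a^2$ be the relevant variance bound. Use $\lceil8(v+t)\rceil\le9(v+t)$ groups, each of size $\lfloor4a^2/\alpha^2\rfloor+1\le(4a^2+\epsilon^2)/\alpha^2$. In each coordinate, return a median of the group means. By Chebyshev's inequality, a group errs by more than $\alpha$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-v-t}$. A union bound over the $m+1$ coordinates gives~\eqref{eq:procedures}. For the cost of $\Compare$, use $\epsilon^2\le L^2(\dd^2+\epsilon^2/L^2)$.
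\end{proof}

\begin{proof}[Proof of~\eqref{eq:holder}]
For all $r\ge0$ we have $r^{2\nu}\le\epsilon^{2\nu-2}(r^2+\epsilon^2)$. Lemma~\ref{lem:mom} with $\varsigma_\Delta=\epsilon^{\nu-1}$ and Theorem~\ref{thm:upper}(i) give the upper bound. For the lower bound, apply Theorem~\ref{thm:lower} with $\sigma=\epsilon^\nu$ and $\Lambda=\epsilon^{\nu-1}$. By~\eqref{eq:range}, its same-sample differences at distance $r$ have standard deviation at most $\min\{\epsilon^\nu,\epsilon^{\nu-1}r\}\le r^\nu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fed}]
Treat one cohort as one sample. Under the cited assumptions, $\X$ has diameter at most $D$, the local functions are convex and $L_0$-Lipschitz on an open set containing $\X$, and a cohort's constraint estimate is unbiased with variance at most $V_{\mathrm{val}}$. The error $\Delta$ of a local stochastic subgradient has mean zero and satisfies $\E\exp(\|\Delta\|_2^2/\sigma_{\mathrm g}^2)\le2$. By the triangle inequality for the sub-Gaussian Orlicz norm, averaged subgradients satisfy Assumption~\ref{as:sep} with $L=2L_0+\sigma_{\mathrm g}$.

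Let $U$ be uniform on $[0,1]$. A convex Lipschitz function is the integral of its subgradients along a segment. Hence
\[
\bigl\langle h_y\bigl(w'+U(w-w'),\zeta\bigr),\ w-w'\bigr\rangle
\]
is unbiased for $G_y(w)-G_y(w')$, with second moment at most $L^2\|w-w'\|_2^2$. Replace $F$ by $F-F(w_0)$. The same formula with $w'=w_0$ then estimates $F(w)$, so no objective values are needed. Estimating both coordinates takes at most two rounds. Apply Lemma~\ref{lem:mom} with $\varsigma^2=V_{\mathrm{val}}+L^2D^2$ and $\varsigma_\Delta=L$, followed by Theorem~\ref{thm:upper}(i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cmdp}]
Let $F=V_0$ and $G_y=V_y-b_y$. Let $w^\star$ be an optimal stationary policy, put $d^\star=d^{w^\star}$, and write $w(s)$ for the action distribution at $s$. The performance difference identity \citep{kakade} states that
\begin{equation}\label{eq:pdl}
V_y(w)-V_y(w')=H\,\E_{s\sim d^w}\bigl\langle Q_y^{w'}(s,\cdot),\,w(s)-w'(s)\bigr\rangle .
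\end{equation}

\noindent\textbf{Geometry and directions.}
Let $\|x\|^2=\sum_sd^\star(s)\|x(s)\|_1^2$ and $B(u,w)=\sum_sd^\star(s)\,\mathrm{KL}(u(s)\|w(s))$. Pinsker's inequality gives strong convexity. The uniform policy $w_0$ satisfies Assumption~\ref{as:dist} with $D^2=2\log|\mathcal U|$.

Take $h_y(s,a)=Hd^\star(s)\widehat Q(s,a)$, so that $\|h_y\|_*\le Hq$. Applying~\eqref{eq:pdl} to the pair $(w^\star,w)$ gives $\langle\bar h_y(w),w-w^\star\rangle=V_y(w)-V_y(w^\star)$. Thus Assumption~\ref{as:sep} holds with $L=2Hq$. The unknown weights $d^\star$ cancel from~\eqref{eq:update}, which becomes
\[
w_{k+1}(a\mid s)\ \propto\ w_k(a\mid s)^{1-\beta}\,w_{\pi(k+1)}(a\mid s)^{\beta}\,e^{-\eta H\widehat Q(s,a)} .
\]
Since $d^\star\ge\mu/H$, the known quantity $\dd(w,w')^2=H^{-1}\sum_s\mu(s)\|w(s)-w'(s)\|_1^2$ is at most $\|w-w'\|^2$.

\medskip\noindent\textbf{Estimators.}
A geometric time equals $j\ge0$ with probability $(1-\gamma)\gamma^j$. Run $w$ for such a time. The costs at the final state-action pair are unbiased for all $V_y(w)$, with variance at most $1$.

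For a difference, run $w$ for a geometric time to reach $s\sim d^w$. Return $0$ if $w(s)=w'(s)$. Otherwise draw $a$ with probability proportional to $|w(a\mid s)-w'(a\mid s)|$. Starting from $(s,a)$, follow $w'$ for an independent geometric time, ending at $(s',a')$. Return
\[
H\,\|w(s)-w'(s)\|_1\,\operatorname{sign}\bigl(w(a\mid s)-w'(a\mid s)\bigr)\,c_y(s',a').
\]
By~\eqref{eq:pdl}, this is unbiased for $V_y(w)-V_y(w')$. Its second moment is at most $H^2\,\E_{s\sim d^w}\|w(s)-w'(s)\|_1^2\le C_\mu H^3\,\dd(w,w')^2$. Apply Lemma~\ref{lem:mom} with $\varsigma=1$ and $\varsigma_\Delta^2=C_\mu H^3$, followed by Theorem~\ref{thm:upper}(i).
\end{proof}

\section{Technical distinction from prior constraint tracking}

\paragraph{The source of the exponent three.}
With momentum weight $\alpha$ and step size $\eta$, the STORM tracking bound of \citet{upadhyay} has order $\sqrt\alpha+\eta/\sqrt\alpha$. Accuracy $\epsilon$ then calls for $\eta\lesssim\epsilon^2$, and hence for $\epsilon^{-3}$ steps. Our estimator keeps the noiseless step size $\eta\asymp\epsilon$.

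\paragraph{Why the estimator alone is not enough.}
In the plane, let $w^\perp$ be $w$ rotated by a right angle. The direction $\epsilon w+w^\perp$ separates $w$ from the origin for the constraint $\epsilon\|w\|_2^2\le0$. Ordinary steps of size $\eta\le\epsilon$ circle the origin $\Omega(1/\epsilon)$ times before the norm halves. The chords spanning about $1/\eta$ steps then have total squared length $\Omega(1/\epsilon)$, and~\eqref{eq:dyadic} again costs $\epsilon^{-3}$. With the anchor, Lemma~\ref{lem:step} turns every long chord into progress toward $w^\star$.

\paragraph{Signed objective gaps.}
\citet{upadhyay} point out that nonconstant weights cannot be dropped from a sum of gaps $F(w_k)-F(w^\star)$, because the gaps may be negative. We use weights only before the first good step, when every step satisfies~\eqref{eq:sep}. Afterward the stopping rule bounds the cost, and the tracked objective selects the output. This is also why no bound on the domain is needed.

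\section{Related works}

\paragraph{Switching and constraint tracking.}
The closest works are \citet{upadhyay} and \citet{luo}. From them we take the idea of tracking the switching signal through same-sample differences, and the separation of evaluation samples from update samples. CRPO \citep{crpo} applies switching to policies and evaluates the constraints again at every step.

\paragraph{Auditing and learning.}
\citet{kearns} relate auditing to learning for subgroup fairness, and \citet{hkrr} correct one violated test at a time. \citet{ghai} use recursive sample reuse over a VC class to obtain the rate $\epsilon^{-3}$ for agnostic boosting. Sample-optimal algorithms have recently been given for particular prediction tasks, including multicalibration and multi-group learning \citep{noarov,oka,okb}. We know of no earlier near-optimal bound for the general problem~\eqref{eq:problem} under Assumption~\ref{as:sep}, and of no earlier lower bound in terms of $\Lambda$.

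\paragraph{Origins of the techniques.}
The map $\pi$ is that of \citet{fenwick}, and dyadic partial sums are standard in continual counting \citep{dwork}. Estimating differences at several scales appears in multilevel Monte Carlo \citep{heinrich} and in nested and tree-based variance reduction \citep{snvrg,asi}. \citet{carmon} maintain many linear functions along a path, at a cost governed by its total length. Pulling toward one snapshot to offset variance is used by \citet{katyusha} and \citet{alacaoglu}, and Lemma~\ref{lem:step} is an inequality of that kind. Nested averaging with past iterates appears in \citet{chavdarova}. The addition here is to anchor at all dyadic scales at once, with Lemma~\ref{lem:potential} bounding the loss of progress. The lower bound combines a Fano-type argument with a chain of hidden blocks, in the spirit of \citet{woodworth} and \citet{arjevani}.

\end{document}
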